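# Computing Marginal Divergences between Decomposable Models without a Computation Graph: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal divergences locate the variables on which two high-dimensional distributions differ. Lee, Webb, Schmidt and Piatkowski compute them for two decomposable models. Their cost is exponential in the size of the blocks merged by marginalization, and in the treewidth of a graph containing both models. Either quantity can be large even for two trees. We determine for which alpha-beta divergences both costs can be avoided by allowing a small relative error. Suppose each model has clique tables of bounded size, while the two graphs and the variable subset are arbitrary. If $\alpha\beta>0$ or $\alpha=\beta=0$, there is a *deterministic* fully polynomial approximation scheme. This covers the Hellinger distance and extends to the Jensen-Shannon divergence. If exactly one parameter is zero, as for the Kullback-Leibler divergence, there is a randomized scheme, and a deterministic one would derandomize Boolean formulas. If $\alpha\beta<0$, approximation is NP-hard. Conditional divergences are NP-hard to approximate for all parameters. The main tool is a deterministic algorithm for the inner product of two tensor networks on unrelated trees, with error proportional to their squared distance.

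## I. Introduction

One way to analyze a change in distribution is to learn a decomposable model (DM) before and after the change, and then compare the two models on chosen subsets of variables. Lee et al. [1] developed this approach for the $\alpha\beta$-divergences and applied it to images and quantum hardware.

Inference in each model may be easy while their comparison remains expensive. Summing out the centre of a star connects all its leaves. Moreover, separately learnt models have different graphs, and the union of two paths can contain a large grid. Each of these effects makes the method of [1] exponential.

The goal of this work is to decide when low treewidth of each model *separately* is enough to compare any of their marginals. Exact computation is #P-hard throughout the family, so we ask for relative error $\epsilon$. Table I summarizes the answer, which is stated formally in Theorem 5.

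**Table I.** Marginal divergences on unrelated graphs with bounded clique tables.

| Parameters | Examples | Relative approximation |
|---|---|---|
| $\alpha\beta>0$, or $\alpha=\beta=0$ | Hellinger, Euclidean | Deterministic polynomial time |
| Exactly one of $\alpha,\beta$ is $0$ | Kullback-Leibler (KL) | Randomized polynomial time; a deterministic scheme would derandomize formulas |
| $\alpha\beta<0$ | $\chi^2$, Itakura-Saito | NP-hard |

The first row extends to a wide class of bounded $f$-divergences. In particular, it answers the question in [1] of whether the Jensen-Shannon (JS) divergence can be approximated. We assume no mixing condition and no similarity between the graphs.

To obtain these results, we pass messages along the tree of one model and project each message onto a few slices of the other model. The slices are selected by belief propagation in that other model. Each projection causes a second-order error, which lets us recover even exponentially small divergences. We also apply this procedure to errors in quantum states.

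## II. Related Work

Exact algorithms for divergences are known for DMs [1], [2] and for compatible probabilistic circuits [3]. Sampling gives additive estimates of many distances [4] and of overlaps between quantum states [5]. Such estimates are randomized and do not resolve very small divergences.

Most work on relative error concerns the total variation distance, beginning with product distributions [6]–[8]. The closest results that allow hidden variables require a common tree. Bhattacharyya, Cormode, Fu and Meel [9] give a randomized scheme for structured circuits. Fu [10] gives a deterministic scheme for latent-tree Ising models and raises the question of different trees. Feng and Fu [11] treat other $f$-divergences for Ising models under parameter restrictions. We know of no published deterministic polynomial-time algorithm for the marginal Hellinger distance on unrelated graphs, even with constant additive error.

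For read-once programs with different variable orders, equality can be decided in polynomial time [12], [13]. Theorem 1 is a quantitative counterpart of these tests. Our lower bounds use the familiar device of checking a computation in one order and the consistency of its inputs in another [12].

Several other ingredients have earlier sources. Our column selection derandomizes adaptive sampling [14], and its progress measure is the one used for randomly pivoted Cholesky [15]. Successive projections along a tree come from the hierarchical singular value decomposition [16]. Fourier expansions of homogeneous kernels appear in [17], [18]. Geometric rounding of messages and the reduction from sampling to counting [19] are standard.

## III. Background and Notation

Let $\mathbb P,\mathbb Q$ be distributions over a set $\boldsymbol X$ of finite-valued variables. For $\boldsymbol Z\subseteq\boldsymbol X$ with domain $\mathcal Z$, write $P=\mathbb P_{\boldsymbol Z}$ and $Q=\mathbb Q_{\boldsymbol Z}$. We assume $|\boldsymbol Z|\ge2$, since smaller sets can be enumerated. For complex functions on $\mathcal Z$, let $\langle f,g\rangle=\sum_z f(z)\overline{g(z)}$ and $\|f\|^2=\langle f,f\rangle$. The divergence is fixed, and implicit constants may depend on it.

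### A. Statistical Divergences

All our divergences have the form $D(P\|Q)=\sum_z d(P(z),Q(z))$.

**Definition 1 ($\alpha\beta$-divergence [20]).** For rational $\alpha,\beta$ and $s=\alpha+\beta$, let
$$
d^{\alpha,\beta}(p,q)=\frac1{\alpha\beta}\Big(\frac\alpha s p^s+\frac\beta s q^s-p^\alpha q^\beta\Big),
$$
extended by continuity when $\alpha\beta s=0$.

Note that $d^{\alpha,\beta}(p,q)=d^{\beta,\alpha}(q,p)$.

**Lemma 1 (Size of a term).** Let $\ell=\log(p/q)$ and $M=\max(p^s,q^s,p^\alpha q^\beta)$. Then
$$
\frac{e^{-|\alpha|-|\beta|}}{2(1+|\ell|)^2}\,\ell^2M\;\le\; d^{\alpha,\beta}(p,q)\;\le\;\frac12\ell^2M .
$$
If $\alpha\beta\ge0$, then $M=\max(p^s,q^s)$.

*Proof.* Integration gives
$$
d^{\alpha,\beta}(p,q)=\ell^2\int_0^1\!\!\int_0^u q^se^{\ell(\alpha u+\beta v)}\,dv\,du .
$$
The integrand has an affine logarithm, and its values at the corners of the triangle are $q^s$, $p^\alpha q^\beta$ and $p^s$. This gives the upper bound. For the lower bound, shrink the triangle by the factor $1/(1+|\ell|)$ towards a maximizing corner. On the smaller triangle, the integrand is at least $Me^{-|\alpha|-|\beta|}$. Finally, if $\alpha\beta\ge0$, then $p^\alpha q^\beta$ is a weighted geometric mean of $p^s$ and $q^s$. ∎

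**Definition 2 (Regular divergence).** A divergence is *regular* if, for some rational $s\ne0$,
$$
d(p,q)=\frac{(p^s-q^s)^2}{p^s+q^s}\;w\Big(\frac{p^s}{p^s+q^s}\Big),
$$
where $w:[0,1]\to(0,\infty)$ is Hölder continuous. We require that $w$ can be evaluated to within $\delta$ in time polynomial in $1/\delta$ and the length of its argument.

The $\alpha\beta$-divergence is regular when $\alpha\beta>0$, and the JS divergence is regular with $s=1$. With $\lambda=\alpha/(\alpha+\beta)$, their weights are respectively
$$
\frac{\lambda x+(1-\lambda)(1-x)-x^\lambda(1-x)^{1-\lambda}}{\alpha\beta(2x-1)^2},
\qquad
\frac{x\log(2x)+(1-x)\log(2-2x)}{2(2x-1)^2}.
$$
Both numerators are Hölder continuous on $[0,1]$, analytic inside, and positive apart from a double zero at $1/2$. The triangular discrimination corresponds to $s=1$ and $w=1$.

**Definition 3 (Conditional divergence [1]).** For disjoint $\boldsymbol Y,\boldsymbol Z\subseteq\boldsymbol X$, the conditional divergence is $\sum_zP(z)\,D(\mathbb P_{\boldsymbol Y|z}\|\mathbb Q_{\boldsymbol Y|z})$.

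### B. Graphical Models

A DM is given by a clique tree and one conditional probability table per clique. The product of the tables is its distribution. We assume that all entries are positive rationals. Let $L$ be the total bit length of both models, and let $\kappa$ be the largest number of entries in one table. For binary variables and treewidth $\omega$, we have $\kappa=2^{\omega+1}$.

All probabilities have a common denominator of at most $2^L$. Hence $|\mathcal Z|\le 2^L$, and
$$
2^{-L}\le P(z),Q(z)\le1,\qquad \Big|\log\frac{P(z)}{Q(z)}\Big|\in\{0\}\cup[2^{-L},L]. \tag{1}
$$
Thus every nonzero term of our divergences lies between $2^{-O(L)}$ and $2^{O(L)}$.

An *FPTAS* deterministically computes $D$ to within $\epsilon D$, for $0<\epsilon<1$, in time polynomial in $L$ and $1/\epsilon$. An *FPRAS* does so with probability at least $3/4$. By (1), it suffices to achieve error $\epsilon D/2+2^{-b}$ for a suitable $b=O(L+\log(1/\epsilon))$. A threshold then detects the case $D=0$.

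**Definition 4 (Tree tensor).** Let $T$ be a rooted binary tree whose leaves are the variables in $\boldsymbol Z$. Let $\boldsymbol Z_v$ be the variables below node $v$. A *$T$-tensor of rank $r$* is a function $f$ specified by messages $f_v:\mathcal Z_v\to\mathbb C^{r_v}$, with $r_v\le r$, as follows:

1. At a leaf, $f_v$ is an explicit table.
2. At a node with children $v',v''$, we have $f_v=\Lambda_v(f_{v'},f_{v''})$ for an explicit bilinear map $\Lambda_v$.
3. The root message is the scalar $f$.

All entries have rational real and imaginary parts.

Since $f$ is linear in $f_v$, its matrix with rows indexed by $\mathcal Z_v$ has rank at most $r$.

On a common tree, direct sums of messages give sums of functions, and Kronecker products give pointwise products. Fixing or summing out a variable changes only its leaf table, and we regard the result as constant in that variable. Several copies of a variable may share a leaf. Consequently, a sum-product of a constant number of $T$-tensors can be computed exactly in polynomial time. We call this *belief propagation on $T$*.

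**Lemma 2 (Marginals are tree tensors).** In polynomial time, $P$ can be written as a tree tensor of rank $\kappa$ with nonnegative entries. Every nonzero message coordinate lies in $[2^{-L},2^L]$.

*Proof.* Root the clique tree, and assign each variable of $\boldsymbol Z$ to a clique containing it. Given evidence $z$, belief propagation computes at each clique a vector indexed by the values of that clique. This vector is the coordinatewise product of the table, an indicator vector for each assigned variable, and a nonnegative linear image of the vector of each child. The coordinates at the root sum to $P(z)$.

Perform these products two at a time. Absorb the linear maps, and the vectors that do not depend on $z$, into adjacent bilinear maps. This gives a tree tensor. Each message coordinate is a sum of at most $2^L$ products of distinct table entries, which gives the stated range. ∎

## IV. Previous Work: Computing Exact Marginal Divergence

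The method of [1] first merges cliques that share an eliminated variable. It then triangulates the union of the two resulting graphs. On this *computation graph*, belief propagation evaluates sum-products such as $\sum_zP(z)^\alpha Q(z)^\beta$.

The first step is needed because powers do not distribute over the sums defining a marginal. The second is needed because belief propagation uses a single tree. We replace the second step in Section V and the first in Section VI-A.

## V. Sum-Products over Two Unrelated Graphs

Let $f$ be a $T$-tensor and $g$ a $T'$-tensor on the same variables. Across a cut of $T$, the matrix of $g$ can have exponential rank. We first show that a few of its columns capture everything that can correlate with a matrix of low rank.

**Lemma 3 (Column selection).** Let $G$ be the matrix of $g$ for any partition of $\boldsymbol Z$ into row and column variables. Given positive integers $r,b,N$, one can deterministically find linearly independent columns of $G$ with the following property. If $\Pi$ is the orthogonal projection onto their span, then every matrix $F$ of rank at most $r$ satisfies
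$$
\|(I-\Pi)G\|_{\rm op}^4\le\frac{4\tau^2}{N},\qquad \tau=\|F-G\|_{\rm F}^2+2^{-b}\|G\|_{\rm F}^2 .
$$
The time is polynomial in $r,b,N$ and the size of $g$.

*Proof.* Start with no columns. At each step, put $R=(I-\Pi)G$, and stop if $R=0$. Write $R_t$ for column $t$ of $R$, and let
$$
\sigma_2=\sum_t\|R_t\|^2,\qquad \sigma_4=\sum_t\|R^*R_t\|^2 .
$$
These are the sums of the second and fourth powers of the singular values of $R$. Add a column $t$ with $R_t\ne0$ and
$$
\frac{\|R^*R_t\|^2}{\|R_t\|^2}\ge\frac{\sigma_4}{\sigma_2}. \tag{2}
$$
This decreases $\sigma_2$ by exactly the left side of (2), and does not increase $\|R\|_{\rm op}$. We perform at most $4rb+N$ steps.

*Accuracy.* The matrix $(I-\Pi)F$ has rank at most $r$, and its squared Frobenius distance from $R$ is at most $\tau$. So the squares of the singular values of $R$ beyond the first $r$ sum to at most $\tau$. By Cauchy–Schwarz,
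$$
\sigma_2\le\tau+\sqrt{r\sigma_4}.
$$
While $\sigma_2>2\tau$, it follows that $\sigma_4/\sigma_2\ge\sigma_2/(4r)$. Since $(1-1/(4r))^{4rb}\le2^{-b}$, we have $\sigma_2\le2\tau$ after $4rb$ steps.

One of the next $N$ steps decreases $\sigma_2$ by at most $2\tau/N$. At that step, (2) gives $\|R\|_{\rm op}^4\le\sigma_4\le4\tau^2/N$.

*Complexity.* If $C$ is the matrix of chosen columns, then
$$
R=G-C(C^*C)^{-1}C^*G .
$$
The columns of $C$ are restrictions of $g$. Belief propagation on $T'$ therefore computes $C^*C$ and represents each row of $C^*G$ as a $T'$-tensor. Hence $R$ is a $T'$-tensor of polynomial size. We rebuild it from $g$ and the column indices at each step, so bit lengths remain polynomial.

For any partial assignment of the column variables, we can compute the parts of $\sigma_2$ and $\sigma_4$ contributed by the columns extending it. These are sum-products of two and four copies of $R$ or $\overline R$, with at most two copies of each variable.

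Assign the column variables one at a time. Among the values with a positive denominator, choose the one that maximizes the ratio of the two parts. A zero denominator has a zero numerator, so the ratio never decreases. The final column satisfies (2). ∎

**Theorem 1 (Two-graph sum-product).** Given $f$, $g$, $\epsilon\in(0,1)$ and $b\ge1$, one can deterministically compute a number $J$ with
$$
|J-\langle f,g\rangle|\le\epsilon\big(\|f-g\|^2+2^{-b}\|g\|^2\big). \tag{3}
$$
The time is polynomial in $1/\epsilon$, $b$ and the sizes of $f$ and $g$, with no restriction on their ranks or trees. For every $c\in\mathbb C$, the bound also holds with $(cJ,cf)$ in place of $(J,f)$.

*Proof.* Let $r$ be the rank of $f$, and let $\tau$ be the quantity in parentheses in (3). List the non-root nodes of $T$ as $v_1,\dots,v_m$, with children before parents.

For each such node $v$, apply Lemma 3 with row variables $\boldsymbol Z_v$ and $N=\lceil64r^2m^2/\epsilon^4\rceil$. Let $C_v$ be the chosen columns and $\Pi_v$ their projection. Taking $F$ to be the matrix of $f$, the residual $R_v$ satisfies
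$$
\|R_v\|_{\rm op}\le\frac{\epsilon\sqrt\tau}{2\sqrt{rm}}. \tag{4}
$$
Let $\Pi_v$ act on the variables $\boldsymbol Z_v$ of a function, and define
$$
f^{(0)}=f,\qquad f^{(j)}=\Pi_{v_j}f^{(j-1)},\qquad J=\langle f^{(m)},g\rangle .
$$
Equivalently, we run the recursion for $f$ and project every coordinate of each message before passing it on.

*Accuracy.* Let $e_j=f^{(j-1)}-f^{(j)}$ and $S^2=\sum_j\|e_j\|^2$. No ancestor of $v_j$ is processed before step $j$. Thus $f^{(j-1)}$ depends on $\boldsymbol Z_{v_j}$ linearly through a message of dimension at most $r$. It follows that the matrix of $e_j$ across this cut has rank at most $r$, and hence nuclear norm at most $\sqrt r\|e_j\|$.

Also, $e_j$ lies in the range of $I-\Pi_{v_j}$, so $\langle e_j,g\rangle=\langle e_j,R_{v_j}\rangle$. By (4) and Cauchy–Schwarz,
$$
|J-\langle f,g\rangle|\le\sum_j|\langle e_j,g\rangle|\le\frac\epsilon2\sqrt\tau\,S. \tag{5}
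$$

It remains to bound $S$. Orthogonality gives $\langle e_j,f^{(j-1)}\rangle=\|e_j\|^2$, and therefore
$$
\|f^{(j)}-g\|^2=\|f^{(j-1)}-g\|^2-\|e_j\|^2+2\operatorname{Re}\langle e_j,g\rangle .
$$
Summing over $j$ and using (5) gives $S^2\le\tau+\epsilon\sqrt\tau S$. Hence $S\le2\sqrt\tau$, and (5) proves (3).

The projections do not depend on the entries of $f$. The same analysis therefore applies to $cf$, whose output is $cJ$.

*Complexity.* View the projected message at $v$ as a matrix $C_vK_v$ with $r_v$ columns, and store only $K_v$. At a leaf, $K_v=(C_v^*C_v)^{-1}C_v^*f_v$. At a non-root node with children $v',v''$, view $\Lambda_v$ as an $r_{v'}r_{v''}\times r_v$ matrix. Then
$$
K_v=(C_v^*C_v)^{-1}\,\big[C_v^*(C_{v'}\otimes C_{v''})\big]\,(K_{v'}\otimes K_{v''})\,\Lambda_v .
$$
At the root,
$$
J=\big[g^*(C_{v'}\otimes C_{v''})\big](K_{v'}\otimes K_{v''})\,\Lambda_v .
$$
Each entry in square brackets is a sum-product of three restrictions of $g$ or $\overline g$. It is computed on $T'$ alone. Thus $J$ is the contraction of a tree of rational arrays of polynomial size and bit length. ∎

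Since $\|f\|^2$ and $\|g\|^2$ can be computed exactly, Theorem 1 also gives a relative approximation of $\|f-g\|^2$.

## VI. Marginal Divergence

### A. Factorizing Powers of the Marginal Distribution

To apply Theorem 1, we need tree tensors for functions such as $\sqrt P$. A coarse rounding of the messages determines $P(z)$ up to a factor of two. A short Taylor series then supplies the remaining digits.

**Lemma 4 (Decomposition of powers).** Let $T$ be the tree of $P$ from Lemma 2. Let $\zeta$ be a complex rational, and let $b$ be at least its bit length. In time $(L+b+|\zeta|)^{O(\kappa)}$, one can construct a $T$-tensor that is within $2^{-b}$ of $P(z)^\zeta$ at every $z$. The same holds for $\log P(z)$, in time $(L+b)^{O(\kappa)}$.

*Proof.* Let $n=|\boldsymbol Z|$ and $\rho=1+1/(4n)$. Run the recursion for $P$, rounding each nonzero coordinate up to an integer power of $\rho$ at every node. The maps are bilinear and nonnegative, and there are fewer than $2n$ nodes. So every rounded coordinate exceeds its true value by a factor between $1$ and $\rho^{2n}<2$. In particular, the rounded root value satisfies $P\le\widehat P\le2P$.

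By Lemma 2, a rounded message has $(nL)^{O(\kappa)}$ possible values. It is determined by the rounded messages of its children. If each value is encoded by a standard basis vector, this dependence becomes bilinear. Thus, for each possible root value $p$, the indicator $\mathbf 1[\widehat P=p]$ is a $T$-tensor of rank $(nL)^{O(\kappa)}$.

Next, $P^j$ is a $T$-tensor of rank at most $(j+1)^\kappa$. Its message lists the monomials of degree $j$ in the original message. Expanding such a monomial expresses it bilinearly in the monomials of degree $j$ of the two children.

Where $\widehat P=p$, we have
$$
P^\zeta=p^\zeta(1+u)^\zeta,\qquad u=P/p-1\in[-1/2,0].
$$
On the complex circle $|u|=3/4$, we have $|(1+u)^\zeta|\le e^{2|\zeta|}$. By Cauchy's estimate, the Taylor polynomial of degree $k$ has error at most $2e^{2|\zeta|}(2/3)^k$ for $|u|\le1/2$. Since $|p^\zeta|\le2^{L|\zeta|}$, degree $k=O(b+L|\zeta|)$ suffices.

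Replace each $p^\zeta$ by a sufficiently accurate rational. The result is a linear combination of the tensors $\mathbf 1[\widehat P=p]P^j$ with $j\le k$, which has the required size. For the logarithm, expand $\log p+\log(1+u)$ in the same way. ∎

### B. Computing the Marginal Divergence between DMs

Lemma 4 and Theorem 1 already give an FPTAS for the Hellinger distance. Other divergences need not be squared Euclidean distances. We express them through inner products of complex powers of $P$ and $Q$, chosen so that the error in (3) remains proportional to the divergence.

**Theorem 2.** Let $D$ be a regular divergence or the $\alpha\beta$-divergence with $\alpha=\beta=0$. For any two DMs and any $\boldsymbol Z$, the marginal divergence can be computed deterministically to relative error $\epsilon$ in time $(L/\epsilon)^{O(\kappa)}$.

*Proof.* See Appendix A. ∎

When exactly one parameter is zero, the weight $w$ is unbounded and Theorem 2 does not apply. However, Theorem 1 lets us sample the outcomes that contribute to the divergence.

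**Theorem 3.** If exactly one of $\alpha,\beta$ is zero, the marginal $\alpha\beta$-divergence has an FPRAS for every fixed $\kappa$.

*Proof.* Write $d(z)=d^{\alpha,\beta}(P(z),Q(z))$, and let
$$
h(z)=\big(P(z)^{s/2}-Q(z)^{s/2}\big)^2,\qquad H=\sum_zh(z).
$$
The function $h$ is a constant multiple of $d^{s/2,s/2}(P,Q)$. By Lemma 1 and (1), $d(z)$ and $h(z)$ are within a factor $O(L^2)$ of each other.

Let $n=|\boldsymbol Z|$. The sum of $h$ over the extensions of a partial assignment is the squared distance between restrictions of $P^{s/2}$ and $Q^{s/2}$. It is zero or at least $2^{-O(L)}$. By Lemma 4 and Theorem 1, we can approximate it within a factor $e^{\pm1/n}$ and detect when it is zero.

If $H=0$, return $0$. Otherwise, draw the variables one at a time, with probabilities proportional to these estimates. The probability $\nu(z)$ of the resulting outcome is known exactly, and
$$
\nu(z)\ge e^{-2}h(z)/H .
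$$
Hence $d(z)/\nu(z)$ has expectation $D$. It is nonnegative and at most $O(L^2)H=O(L^4)D$. By Chebyshev's inequality, an average of $O(L^4/\epsilon^2)$ samples suffices. By (1), polynomial precision is enough for evaluating and sampling. ∎

### C. Limits on Computing the Marginal Divergence

A *width-5 test* is a layered deterministic automaton with at most five states per layer, which reads each bit of $z\in\{0,1\}^n$ once in a fixed order. For $\mathcal S\subseteq\{0,1\}^n$ and rational $K>0$, let $R_{\mathcal S,K}$ be the distribution proportional to $K$ on $\mathcal S$ and to $1$ elsewhere.

**Lemma 5 (Encoding a formula).** Let $\Phi$ be a Boolean formula on $m$ variables, with $\#\Phi$ satisfying assignments.

1. In polynomial time, one can construct width-5 tests for sets $\mathcal A,\mathcal E\subseteq\{0,1\}^n$ with $|\mathcal E|=2^m$ and $|\mathcal A\cap\mathcal E|=\#\Phi$.
2. If $\mathcal S$ has a width-5 test, then $R_{\mathcal S,K}$ is within a pointwise factor $1\pm2^{-b}$ of a marginal of a positive DM with treewidth $2$ and $\kappa\le50$. This DM can be constructed in time polynomial in $n$, $b$ and the length of $K$.

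*Proof.* After balancing, Barrington's theorem [21] converts $\Phi$ in polynomial time into an equivalent width-5 branching program. Its length $n$ is polynomial, and step $j$ reads a fixed variable $i(j)$. Pad the program so that it reads every variable.

Let $\mathcal A$ be the set accepted when step $j$ instead reads a separate bit $z_j$. Let $\mathcal E$ consist of the strings with $z_j=z_k$ whenever $i(j)=i(k)$. Three states suffice to test $\mathcal E$ when the bits are grouped by $i(j)$. This proves the first claim.

For the second, add a hidden variable for the state after each step. On each triple of old state, bit and new state, place a potential equal to $1$ for the correct transition and $2^{-k}$ otherwise. Give accepting final states an additional factor $K$.

For each $z$, the correct run has the desired weight. All other runs have total weight at most $5^n2^{-k}\max(K,1)$. So $k=b+O(n+|\log K|)$ suffices. The graph is a chain of triangles, and belief propagation converts its potentials into conditional probability tables. ∎

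To put two such models on the same variables, we add the hidden variables of each to the other as isolated uniform variables. In our reductions, all observed probabilities are at least $2^{-\mathrm{poly}(n)}$, independently of $b$. The divergences are then Lipschitz with constant $2^{\mathrm{poly}(n)}$. A sufficiently large polynomial $b$ makes the perturbation negligible, so we calculate with $R_{\mathcal S,K}$ itself.

*Formula derandomization* is the task of estimating $\#\Phi/2^m$ to within $1/10$ in deterministic polynomial time. It is open. A solution would imply that nondeterministic quasi-polynomial time does not have formulas of polynomial size [22].

**Theorem 4.** The following hold for marginal $\alpha\beta$-divergences, already when both DMs have treewidth $2$ and $\kappa\le50$.

1. If exactly one of $\alpha,\beta$ is zero, an FPTAS would solve formula derandomization.
2. If $\alpha\beta<0$, approximation within a factor $2^{|\boldsymbol X|^c}$ is NP-hard for every constant $c$.
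3. For all $\alpha,\beta$, computing the divergence to within $2^{-b}$, with $b$ given in unary, is #P-hard.

*Proof.* See Appendix B. ∎

Theorems 2–4 together give our main result.

**Theorem 5 (Trichotomy).** Fix rational $\alpha,\beta$ and $\kappa\ge50$. Consider the $\alpha\beta$-divergence between the marginals of two DMs with tables of size at most $\kappa$, where the two graphs and the variable subset are arbitrary.

1. If $\alpha\beta>0$ or $\alpha=\beta=0$, there is an FPTAS.
2. If exactly one of $\alpha,\beta$ is zero, there is an FPRAS, and an FPTAS would solve formula derandomization.
3. If $\alpha\beta<0$, there is no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.

The position of the KL divergence is due to marginalization. The *joint* KL divergence is easy on unrelated graphs, since it only needs the marginals of $\mathbb P$ on the cliques of the two models.

## VII. Conditional Divergence

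In [1], conditional divergences are computed with the same tools as marginal ones. Without a small computation graph, the two problems separate. The reason is that $\mathbb P_{\boldsymbol Z}$ and $\mathbb Q_{\boldsymbol Y|\boldsymbol Z}$ can impose unrelated constraints on $z$.

**Theorem 6.** Fix any $\alpha\beta$-divergence or regular divergence, and any constant $c$. Approximating its conditional version within a factor $2^{|\boldsymbol X|^c}$ is NP-hard. This holds for treewidth $2$, $\kappa\le50$, and a single binary target $Y$. Moreover, a deterministic polynomial-time algorithm with a sufficiently small constant additive error would solve formula derandomization.

*Proof.* Take $\mathcal A,\mathcal E$ from Lemma 5. Under $\mathbb P$, let $\boldsymbol Z$ have distribution $R_{\mathcal E,K}$ with $K>1$, and let $Y$ be an independent fair bit. Under $\mathbb Q$, let $(\boldsymbol Z,Y)$ have distribution $R_{\mathcal A\times\{1\},2}$.

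Then $\mathbb Q(Y=1\mid z)$ is $2/3$ on $\mathcal A$ and $1/2$ elsewhere. The conditional divergence is therefore
$$
c_0\,R_{\mathcal E,K}(\mathcal A),\qquad c_0=d(\tfrac12,\tfrac23)+d(\tfrac12,\tfrac13)>0 .
$$
This is at least $c_02^{-n}$ if $\Phi$ is satisfiable, and at most $c_02^n/K$ otherwise. We may assume that $c$ is a positive integer and that $n$ is large. As $|\boldsymbol X|=O(n)$, the choice $K=2^{n^{c+2}}$ proves the first claim. The second follows because $R_{\mathcal E,K}(\mathcal A)$ is within $2^n/K$ of $\#\Phi/2^m$. ∎

## VIII. Quantum Error Analysis

Lee et al. quantify quantum errors by comparing distributions of measurement outcomes. Theorem 1 allows complex entries, so it can also compare pure states directly, including their phases. Matrix product states and tree tensor network states are tree tensors, and different qubit layouts give different trees.

**Corollary 1 (Infidelity).** Let $f,g$ be nonzero tree tensors with arbitrary ranks and trees. The infidelity
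$$
\delta=1-\frac{|\langle f,g\rangle|^2}{\|f\|^2\|g\|^2}
$$
has an FPTAS.

*Proof.* Compute $J$ by Theorem 1, with $\epsilon\le1/3$. For the analysis, choose $c$ with $|c|=\|g\|/\|f\|$ and $\langle cf,g\rangle\ge0$. Then $\|cf-g\|^2\le2\delta\|g\|^2$, so
$$
\frac{|J-\langle f,g\rangle|}{\|f\|\|g\|}\le\epsilon(2\delta+2^{-b}).
$$
Thus $1-|J|^2/(\|f\|^2\|g\|^2)$ is within $3\epsilon(2\delta+2^{-b})$ of $\delta$. Since $\delta$ is a rational of polynomial bit length, a polynomial $b$ suffices to detect zero and absorb the additive term. Rescaling $\epsilon$ completes the proof. ∎

## IX. Conclusion

We classified the marginal $\alpha\beta$-divergences between DMs whose graphs are unrelated and whose tables have bounded size. Unless $\mathrm{NP}=\mathrm{RP}$, they admit polynomial-time relative approximation exactly when $\alpha\beta\ge0$. The Hellinger and JS divergences need no randomness. Removing randomness for the KL divergence would prove new circuit lower bounds. This is a barrier and not an impossibility result, since standard derandomization conjectures predict that such an algorithm exists.

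The exponent in Theorem 2 grows with $\kappa$, and we have neither optimized nor implemented the algorithms. This dependence enters only through Lemma 4. Our deterministic scheme also does not cover the total variation distance, whose weight $w(x)=1/(2|2x-1|)$ is unbounded at $1/2$.

## Appendix A: Proof for Theorem 2

If $\alpha=\beta=0$, then $D=\frac12\|\log P-\log Q\|^2$. The claim follows from Lemma 4 and Theorem 1.

Now let $D$ be regular. Define, pointwise on $\mathcal Z$,
$$
A=P^s,\qquad B=Q^s,\qquad t=\log\frac AB,\qquad x(t)=\frac1{1+e^{-t}}=\frac A{A+B}.
$$
Let $H=\|\sqrt A-\sqrt B\|^2$. Since $(\sqrt A-\sqrt B)^2\le(A-B)^2/(A+B)$, we have
$$
H\le D/\min w. \tag{6}
$$
We compute $D$ to within $\epsilon D/2+2^{-b}$ in three steps.

**Step 1: Replacing $w$ by a polynomial.** If $w$ has Hölder exponent $\gamma\le 1$, its Bernstein polynomial of degree $N$ has uniform error $O(N^{-\gamma/2})$. So we can construct a rational polynomial $w_N$ of degree at most $N=\mathrm{poly}(1/\epsilon)$ with $|w_N-w|\le(\epsilon/4)\min w$. Replacing $w$ by $w_N$ gives a quantity $D_N$ with $|D_N-D|\le\epsilon D/4$.

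The polynomial
$$
U(x)=w_N(1)x+w_N(0)(1-x)-(2x-1)^2w_N(x)
$$
vanishes at $0$ and $1$, and is $O(1)$ on $[0,1]$. Write $U(x)=x(1-x)V(x)$, where $\deg V\le N$.

Markov's inequality states that differentiating a polynomial of degree $k$ increases its maximum modulus on $[0,1]$ by a factor of at most $2k^2$. Hence $|U'|=O(N^2)$, and so $|V|=O(N^2)$ on $[0,1]$.

Using $(A-B)^2/(A+B)=(A+B)(2x-1)^2$, we obtain
$$
D_N=w_N(1)\sum_zA+w_N(0)\sum_zB-\sum_z\sqrt{AB}\,\psi(t),
\qquad \psi(t)=\frac{V(x(t))}{2\cosh(t/2)}. \tag{7}
$$
The first two sums each involve only one model. Lemma 4 and belief propagation compute them to any polynomial number of bits.

**Step 2: Expanding $\psi$.** Put $\eta=N^{-2}$, and consider complex $t$ with $|\operatorname{Im}t|\le\eta$. In this strip,
$$
|\cosh(t/2)|\ge\tfrac12\cosh(\operatorname{Re}t/2),\qquad |x'(t)|=\frac1{4|\cosh(t/2)|^2}\le1 .
$$
So $x(t)$ is within $\eta$ of $[0,1]$. Taylor's formula and repeated use of Markov's inequality give $|V(x(t))|\le e^{2N^2\eta}\max_{[0,1]}|V|=O(N^2)$. Thus $\psi$ is analytic on the strip, and
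$$
|\psi(t)|=O\big(N^2e^{-|\operatorname{Re}t|/2}\big).
$$
Let $\widehat\psi(\theta)=\frac1{2\pi}\int\psi(t)e^{-i\theta t}dt$. Shifting the contour to the boundary of the strip gives $|\widehat\psi(\theta)|=O(N^2e^{-\eta|\theta|})$.

Take an integer $\Theta\ge\max(N^2,|s|L)$. Poisson summation gives the two identities
$$
\sum_{j\in\mathbb Z}\psi(t+2\pi j\Theta)=\frac1\Theta\sum_{k\in\mathbb Z}\widehat\psi(k/\Theta)\,e^{ikt/\Theta},
$$
$$
\sum_{k\in\mathbb Z}\widehat\psi(\theta+2\pi k\Theta)=\frac1{2\pi\Theta}\sum_{j\in\mathbb Z}\psi(j/\Theta)\,e^{-i\theta j/\Theta}.
$$
In the first, keep only $j=0$ and $|k|\le\Theta^2$. For real $|t|\le\Theta$, the omitted terms total $O(\Theta^2e^{-\eta\Theta})$.

In the second, keep only $k=0$ and $|j|\le\Theta^2$. For $|\theta|\le\Theta$, this computes $\widehat\psi(\theta)$ to within $O(\Theta e^{-\eta\Theta/2})$, in time polynomial in $\Theta$.

We thus obtain complex rationals $c_k=O(1)$ such that, with $\theta_k=k/\Theta$,
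$$
\Big|\psi(t)-\sum_{|k|\le\Theta^2}c_ke^{i\theta_kt}\Big|=O\big(\Theta^2e^{-\eta\Theta/2}\big)\qquad\text{for real }|t|\le\Theta. \tag{8}
$$
By (1), this range contains every value $t(z)$, and $\sum_z\sqrt{AB}\le2^{O(L)}$. So for a suitable $\Theta=\mathrm{poly}(N,L,b)$, substituting (8) into (7) changes the result by at most $2^{-b-1}$.

**Step 3: Computing the inner products.** Let $f_k=A^{1/2+i\theta_k}$ and $g_k=B^{1/2+i\theta_k}$. Then
$$
\sum_z\sqrt{AB}\,e^{i\theta_kt}=\langle f_k,g_k\rangle .
$$
On $u>0$, the derivative of $u^{1+2i\theta}$ has modulus $\sqrt{1+4\theta^2}$. Applying this between $\sqrt A$ and $\sqrt B$ gives
$$
\|f_k-g_k\|^2\le(1+4\theta_k^2)H\le5\Theta^2H .
$$

By Lemma 4, we can approximate $f_k$ and $g_k$ pointwise to within $2^{-b'}$ by tensors on the trees of $P$ and $Q$, respectively. Apply Theorem 1 to each pair, with parameters $\epsilon'$ and $b'$. All the norms are at most $2^{O(L)}$. Therefore, the total error in $\sum_kc_k\langle f_k,g_k\rangle$ is
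$$
O(\Theta^4\epsilon'H)+\Theta^2\,2^{O(L)-b'} .
$$
Choose $\epsilon'=\epsilon/(C\Theta^4)$ for a large constant $C$. By (6), the first term is at most $\epsilon D/4$. Choose $b'=b+O(L+\log\Theta)$ so that the second term, together with the errors in the first two sums of (7), is at most $2^{-b-1}$.

Taking the real part of the result, the overall error is at most $\epsilon D/2+2^{-b}$. With $b=O(L+\log(1/\epsilon))$, all parameters are polynomial in $L/\epsilon$. The running time is therefore $(L/\epsilon)^{O(\kappa)}$. ∎

## Appendix B: Proof for Theorem 4

Take $\mathcal A,\mathcal E$ from Lemma 5. Both $|\mathcal A|$ and $|\mathcal E|$ can be computed by dynamic programming. By padding, we may assume that $n$ is large.

**Part 1.** By symmetry, assume $\beta=0$ and $\alpha\ne0$. Then
$$
\alpha^2D=\sum\Big(\alpha P^\alpha\log\frac PQ-P^\alpha+Q^\alpha\Big).
$$
Choose an integer power $K$ of $2$ with $K^\alpha\ge100\cdot2^n$ and $|\log K|=O(n)$. Let $R=R_{\mathcal E,K}$ and $S=R_{\mathcal A,2}$, and let $U$ be uniform on $\{0,1\}^n$. On pairs of strings, define
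$$
P(z,z')=R(z)U(z'),\qquad Q(z,z')=S(z)R(z').
$$
These are realized by disjoint unions of the models in Lemma 5. The second string makes $\sum P^\alpha$ and $\sum Q^\alpha$ comparable.

For a distribution $W$, put $\sigma_W=\sum W^\alpha$, and let $\widetilde R=R^\alpha/\sigma_R$. With $z\sim\widetilde R$ and $z'\sim U$,
$$
\frac{\alpha^2D}{\sigma_R\sigma_U}
=\alpha\,\mathbb E\big[\log R(z)+\log U(z')-\log S(z)-\log R(z')\big]-1+\frac{\sigma_S}{\sigma_U}. \tag{9}
$$
Every logarithm in (9) is $O(n)$ in absolute value. Also $1/2\le S/U\le2$, so $\sigma_S/\sigma_U=O(1)$. Thus (9) is $O(n)$.

The normalizers and the terms on the right can all be computed from $|\mathcal A|$ and $|\mathcal E|$, except for
$$
\mathbb E\log S(z)=\widetilde R(\mathcal A)\log2-\log(2^n+|\mathcal A|).
$$
An approximation of $D$ with relative error $1/(Cn)$, for a large constant $C$, therefore determines $\widetilde R(\mathcal A)$ to within $1/100$.

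Finally, $\widetilde R$ is constant on $\mathcal E$ and has mass at most $1/100$ outside it. So $\widetilde R(\mathcal A)$ is within $1/100$ of $\#\Phi/2^m$.

**Part 2.** By symmetry, assume $\alpha>0>\beta$, and put $\gamma=\min(\alpha,|\beta|)$. Conjoining $\Phi$ with a new variable preserves satisfiability and ensures $\mathcal A\ne\{0,1\}^n$. For a positive integer $c$, let
$$
K=2^{n^{c+2}},\qquad P=R_{\mathcal E,K},\qquad Q=R_{\mathcal A,1/K}.
$$
Up to factors in $[2^{-n},1]$, the value of $P$ is $1$ on $\mathcal E$ and $1/K$ elsewhere. Likewise, the value of $Q$ is $1/K$ on $\mathcal A$ and $1$ elsewhere.

Consider $M=\max(P^s,Q^s,P^\alpha Q^\beta)$. On $\mathcal A\cap\mathcal E$, we have $M\ge2^{-O(n)}K^{|\beta|}$ and $\log(P/Q)\ge1$. Everywhere else,
$$
M\le2^{O(n)}K^{\max(0,-s)}=2^{O(n)}K^{|\beta|-\gamma}.
$$
By Lemma 1, a satisfiable formula gives $D\ge2^{-O(n)}K^{|\beta|}$. An unsatisfiable formula gives $D\le2^{O(n)}(\log K)^2K^{|\beta|-\gamma}$. Since $|\boldsymbol X|=O(n)$, the ratio of these bounds exceeds $2^{2|\boldsymbol X|^c}$. The stated approximation would therefore decide satisfiability.

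**Part 3.** Let $P=R_{\mathcal E,2}$ and $Q=R_{\mathcal A,2}$. Their values are $p,2p$ and $q,2q$, for known $p,q\in[2^{-n-1},2^{-n}]$.

Given $|\mathcal A|$ and $|\mathcal E|$, the divergence is an affine function of $|\mathcal A\cap\mathcal E|$ with computable coefficients. For all parameters, $\partial_u\partial_v\,d^{\alpha,\beta}(u,v)=-u^{\alpha-1}v^{\beta-1}$. So its slope is
$$
d(2p,2q)-d(2p,q)-d(p,2q)+d(p,q)=-\int_p^{2p}\!\!\int_q^{2q}u^{\alpha-1}v^{\beta-1}\,dv\,du .
$$
This has absolute value at least $2^{-O(n)}$. Computing $D$ to within $2^{-b}$ for a suitable $b=O(n)$ therefore determines $\#\Phi$. ∎
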